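\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage{amssymb,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\lowE}{\underline{E}}
\newcommand{\irr}{\mathrm{irr}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\ns}{\mathrm{ns}}
\newcommand{\str}{\mathrm{str}}
\DeclareMathOperator{\posi}{posi}
\DeclareMathOperator{\marg}{marg}
\DeclareMathOperator{\fam}{fam}

\title{The most conservative credal nets that satisfy d-separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Credal nets under epistemic irrelevance have a betting interpretation, but lose part of Pearl's d-separation criterion. Credal nets under strong independence keep the criterion by assuming stochastic independence. We determine what the criterion itself implies. Among all rules for combining local sets of desirable gambles that turn every d-separation into an epistemic irrelevance and commute with observing a root, we construct one with the smallest lower previsions. If relaying a value through an extra node must also make no difference, the answer has a closed form: its credal set is obtained by wiring no-signalling boxes along the graph. This second model satisfies the do-calculus, yet is strictly weaker than strong independence. We also show that symmetrising the local Markov condition does not yield d-separation, which answers a question that Cozman asked in 2000.
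\end{abstract}

\maketitle

\section{Introduction}

A credal net is a Bayesian net whose local probabilities are only partly specified. Its local models can be combined in more than one way. The \emph{strong extension} satisfies d-separation~\cite{cozman1998}, but it presupposes stochastic independence under some unknown precise probability. De Bock and de Cooman~\cite{source}, following the approach of Ref.~\cite{cozman1998}, use only assessments of epistemic irrelevance, which are statements about betting behaviour, and they construct the smallest joint that satisfies them. This joint obeys an asymmetric separation criterion~\cite{debock2015}; see also Ref.~\cite{moral}. It does not obey d-separation: in a chain $1\to2\to3$, learning $X_3$ can change the beliefs about $X_1$ even when $X_2$ is known.

Cozman~\cite{cozman2000} studied how the full criterion might be recovered from epistemic assessments. He asked whether it is enough to make the local assessments symmetric. He also derived the strong extension from a strengthened Markov condition which, as he points out, still refers to individual probability measures. Separation properties of particular extensions were studied further by de Campos and Cozman~\cite{decampos} and by Bronevich and Rozenberg~\cite{bronevich}. We know of no earlier description of the inferences to which d-separation commits a subject.

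We first answer Cozman's question in the negative (Proposition~\ref{prop:cozman}). We then impose d-separation outright, together with one or both of two consistency properties that the joint of Ref.~\cite{source} already has. Our main result, Theorem~\ref{theo:main}, gives the most conservative joint in each case, for every directed acyclic graph and all coherent local models. Both joints lie between the two known ones and differ from each of them. In Section~\ref{sec:consequences} we draw consequences for causal reasoning and for computation.

Several of our tools are borrowed. Coherence is proved by comparison with a positive Bayesian net, as in Ref.~\cite{source}. We represent gambles by network polynomials~\cite{darwiche}, and multiply valid inequalities by variables as in lift-and-project methods~\cite{lovasz,sherali}. The switch nodes in the main proof are the regime indicators of causal inference~\cite{dawid,pearl}. No-signalling boxes come from the foundations of physics~\cite{popescu}, where d-separation has been extended to non-classical theories~\cite{henson} and where boxes have been wired to describe the instrumental scenario~\cite{himbeeck}. All proofs are in Appendix~\ref{sec:proofs}.

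\section{Sets of desirable gambles}

We recall only what we need, and refer to Refs.~\cite{decooman2012,walley} for background.

\subsection{Coherence.}
A \emph{gamble} is a real-valued function on a non-empty finite set $\X$. We write $f>0$ when $f\geq0$ and $f\neq0$. The indicator of an event $A$ is $\ind{A}$, and that of a single outcome $x$ is $\ind{x}$. The set of non-empty finite combinations of elements of $\mathcal{A}$ with strictly positive coefficients is $\posi(\mathcal{A})$.

A subject's beliefs are represented by the set $\D$ of gambles that she strictly prefers to zero. This set is \emph{coherent} if it contains every $f>0$, contains no $f\leq0$, and satisfies $\posi(\D)=\D$.

\subsection{Credal sets and lower previsions.}
Let $p(f)$ be the expectation of $f$ under a mass function $p$. A coherent set $\D$ has a non-empty \emph{credal set} and a \emph{lower prevision},
\begin{equation*}
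\M(\D)\coloneqq\{p: p(f)\geq0\text{ for all }f\in\D\},
\qquad
\lowE_\D(f)\coloneqq\min_{p\in\M(\D)}p(f).
\end{equation*}
By the separating hyperplane theorem, they determine $\D$ up to its boundary:
\begin{equation}\label{eq:boundary}
\lowE_\D(f)>0\ \Rightarrow\ f\in\D\ \Rightarrow\ \lowE_\D(f)\geq0.
\end{equation}
We call $\D$ \emph{open} if for each $f\in\D$ there is an $\epsilon>0$ with $f-\epsilon\in\D$. Open models correspond one-to-one to non-empty compact convex sets of strictly positive mass functions. The \emph{uniform model} $\{f:\sum_xf(x)>0\}$ is an example.

We will also use the following fact; see Ref.~\cite{decooman2012} and the appendix of Ref.~\cite{source}.

\begin{lemma}\label{lem:positive}
For every finite subset $\mathcal{A}$ of a coherent set of desirable gambles, there is a strictly positive mass function $p$ with $p(f)>0$ for all $f\in\mathcal{A}$.
\end{lemma}

\section{Credal nets and d-separation}

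\subsection{Graphs, variables and local models.}
Let $G$ be the node set of a finite directed acyclic graph. A node $s$ has parents $P(s)$, non-parent non-descendants $N(s)$, and \emph{family} $\fam(s)\coloneqq\{s\}\cup P(s)$. We let $\fam(S)\coloneqq\bigcup_{s\in S}\fam(s)$. Each node carries a variable $X_s$ with values in a non-empty finite set $\X_s$. We put $\X_S\coloneqq\prod_{s\in S}\X_s$, a singleton if $S=\emptyset$, and regard gambles on $\X_S$ as gambles on $\X_G$.

A \emph{credal net} $\net$ consists of these data and a coherent \emph{local model} $\D_{s\rfloor u}$ on $\X_s$ for each $s\in G$ and $u\in\X_{P(s)}$.

\subsection{Epistemic irrelevance and d-separation.}
Let $\D$ be a coherent set on $\X_G$ and let $I,O,C\subseteq G$ be disjoint. The beliefs about $X_O$ after observing $x_C$ are
\begin{equation*}
\marg_O(\D\rfloor x_C)\coloneqq\{f\text{ on }\X_O:\ind{x_C}f\in\D\}.
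\end{equation*}
We omit $\marg_O$ when $O=G\setminus C$. We call $X_I$ \emph{epistemically irrelevant} to $X_O$ given $X_C$ if
\begin{equation}\label{eq:irrelevance}
\marg_O(\D\rfloor x_{C\cup I})=\marg_O(\D\rfloor x_C)\quad\text{for all }x_{C\cup I}\in\X_{C\cup I}.
\end{equation}

The set $C$ \emph{d-separates} $I$ from $O$ if every path between them has a non-collider in $C$, or a collider that is not in $C$ and has no descendant in $C$. There is an equivalent form~\cite{lauritzen}. Let $A$ consist of $I\cup O\cup C$ and all its ancestors, and join two nodes of $A$ when both lie in $\fam(s)$ for some $s\in A$. Then $C$ d-separates $I$ from $O$ if and only if it separates them in this undirected \emph{moral graph}. In particular, $P(s)$ d-separates $\{s\}$ from every subset of $N(s)$.

\subsection{Two known joints.}
A Bayesian net on the graph is \emph{compatible} with $\net$ if its local mass functions lie in the sets $\M(\D_{s\rfloor u})$. The strong extension $\M^\str(\net)$ is the convex hull of the joint mass functions of the compatible Bayesian nets. The joint of Ref.~\cite{source} is
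\begin{equation*}
\D^\irr(\net)\coloneqq\posi\big\{\ind{x_{P(s)\cup N(s)}}g: s\in G,\ x\in\X_G,\ g\in\D_{s\rfloor x_{P(s)}}\big\}.
\end{equation*}
It is the smallest coherent set that has the given local models and makes $X_{N(s)}$ irrelevant to $X_s$ given $X_{P(s)}$.

\subsection{Symmetric local assessments are not enough.}
The obvious repair is to require in addition that $X_s$ be irrelevant to $X_{N(s)}$ given $X_{P(s)}$. Cozman formulates this for a credal set $\K$ of strictly positive mass functions. Let $\K(X_O\vert x_C)\coloneqq\{p(X_O\vert x_C):p\in\K\}$, so that irrelevance reads $\K(X_O\vert x_{C\cup I})=\K(X_O\vert x_C)$. The \emph{independent natural extension} of a net is the largest $\K$ that has the given local credal sets and in which $X_s$ and $X_{N(s)}$ are irrelevant to each other given $X_{P(s)}$, for every $s$. Ref.~\cite[Section~5]{cozman2000} asks whether d-separation implies epistemic irrelevance in this extension.

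\begin{proposition}\label{prop:cozman}
There is a net with five binary variables, arcs $1\to2\to4\to5$ and $3\to4$, and all local probabilities in $[\frac14,\frac34]$, in whose independent natural extension $X_1$ is not epistemically irrelevant to $(X_3,X_4,X_5)$ given $X_2$.
\end{proposition}

\noindent
In this net, node $2$ d-separates node $1$ from all the others. The answer to the question is therefore no, and a different construction is needed.

\section{Constructing the most conservative joints}

\subsection{Requirements on the joint.}
A \emph{rule} assigns a set $\D(\net)$ of gambles on $\X_G$ to every credal net $\net$. Our first three requirements are those of Ref.~\cite{source}, with all d-separations in place of the local assessments.
\begin{enumerate}[label=\upshape G\arabic*.,leftmargin=*]
\item $\marg_s(\D(\net)\rfloor u)=\D_{s\rfloor u}$ for all $s\in G$ and $u\in\X_{P(s)}$.
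\item $\D(\net)$ satisfies Eq.~\eqref{eq:irrelevance} whenever $C$ d-separates $I$ from $O$.
\item $\D(\net)$ is coherent.
\end{enumerate}

The other two ask that equivalent descriptions of a problem lead to the same conclusions. For $W\subseteq G$ and $x_W\in\X_W$, let $\net\rfloor x_W$ be the net obtained by deleting the nodes in $W$ and keeping only the local models whose parent values agree with $x_W$. When the value of a root is known, it should not matter whether we enter it before or after building the joint.
\begin{enumerate}[label=\upshape G\arabic*.,leftmargin=*,start=4]
\item $\D(\net)\rfloor x_r=\D(\net\rfloor x_r)$ for every root $r$ and every $x_r\in\X_r$.
\end{enumerate}

To \emph{insert a relay} in an arc $s\to t$ is to replace it by $s\to c\to t$, where $\X_c=\X_s$ and $t$ uses $X_c$ in place of $X_s$. The local model of $c$ given $X_s=v$ is $\{g:g(v)>0\text{ or }g>0\}$, so $X_c$ copies $X_s$ with probability one.
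\begin{enumerate}[label=\upshape G\arabic*.,leftmargin=*,start=5]
\item Inserting a relay does not change the lower prevision of any gamble on $\X_G$.
\end{enumerate}

The rule $\D^\irr$ satisfies every requirement except G2. For G4, this is a case of the marginalisation property in Ref.~\cite{debock2015}. For G5, the constraints of the relay on the joint credal set say only that $X_c=X_s$ almost surely. The constraints of the other nodes do not change, because any node that has $c$ as a non-descendant also has $s$ as one.

\subsection{Constructing the joints.}
Let $\Theta$ be the set of all families $\theta$ of mass functions $\theta_s(\cdot\vert u)$ on $\X_s$, with $s\in G$ and $u\in\X_{P(s)}$. They need not be compatible with $\net$. We work with polynomials in the entries $\theta_s(v\vert u)$, and identify polynomials that agree on $\Theta$. A \emph{monomial} is a possibly empty product of entries belonging to distinct nodes. For $T\subseteq G$ and a tuple $x$ that has values on at least $\fam(T)$, let
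\begin{equation*}
\theta_s[x]\coloneqq\theta_s(x_s\vert x_{P(s)}),\qquad
\theta_T[x]\coloneqq\prod_{s\in T}\theta_s[x].
\end{equation*}
With a gamble $f$ on $\X_G$ and a gamble $g$ on $\X_s$ we associate the polynomials
\begin{equation*}
\widehat{f}\coloneqq\sum_{x\in\X_G}f(x)\theta_G[x],
\qquad
\theta_s(g\vert u)\coloneqq\sum_{v\in\X_s}g(v)\theta_s(v\vert u).
\end{equation*}
Evaluating at degenerate mass functions shows that they determine $f$ and $g$. We call $\theta_s(g\vert u)$ a \emph{local form} at $s$ if $g\in\D_{s\rfloor u}$. Every entry $\theta_s(v\vert u)$ is a local form.

For $S,B\subseteq G$ and $z\in\X_B$, the polynomials on $S$ that are consistent with $z$ make up the linear space
\begin{equation*}
\V_S(z)\coloneqq\operatorname{span}\{\theta_T[x]:T\subseteq S,\ x\in\X_G,\ x_B=z\}.
\end{equation*}
We define cones $\cone_S=\cone_S(\net)$ by recursion on the size of $S$. The cone $\cone_S$ is the positive hull of three kinds of generators:
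\begin{enumerate}[label=\upshape C\arabic*.,leftmargin=*]
\item the constant $1$;
\item the local forms at the nodes in $S$;
\item the products $\theta_s[z]F$, where $s\in S$, $z\in\X_{\fam(s)}$ and $F\in\cone_{S\setminus\{s\}}\cap\V_{S\setminus\{s\}}(z)$.
\end{enumerate}
By induction, $\cone_S$ increases with $S$. We put $\cone^\sep(\net)\coloneqq\cone_G$. If the restriction to $\V_{S\setminus\{s\}}(z)$ is dropped from C3, the same recursion ends in the larger cone
\begin{equation*}
\cone^\ns(\net)\coloneqq\posi\big(\{1\}\cup\{\theta_s(g\vert u)\,m: g\in\D_{s\rfloor u},\ m\text{ a monomial not involving }s\}\big),
\end{equation*}
where $s$ and $u$ range over all nodes and parent values. Our two joints are the \emph{separating extension} and the \emph{no-signalling extension}:
\begin{equation*}
\D^\sep(\net)\coloneqq\{f:\widehat{f}\in\cone^\sep(\net)\},
\qquad
\D^\ns(\net)\coloneqq\{f:\widehat{f}\in\cone^\ns(\net)\}.
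\end{equation*}

Three propositions lead to our main theorem. The first holds for arbitrary coherent local models, so it also covers conditioning on events of probability zero.

\begin{proposition}\label{prop:sound}
The rules $\D^\sep$ and $\D^\ns$ satisfy \textup{G1--G4}. If the local models of $\net$ are open, then so are $\D^\sep(\net)$ and $\D^\ns(\net)$.
\end{proposition}

The second explains the name of $\D^\ns$. Think of each node $s$ as a device that receives an input $u_s\in\X_{P(s)}$ and returns an output $a_s\in\X_s$. A \emph{box} for $\net$ is a family of mass functions $Q(\cdot\vert u)$ on $\X_G$, one for each tuple of inputs $u\in\prod_{s\in G}\X_{P(s)}$, such that for every node $s$ and all fixed inputs and outputs of the other nodes:
\begin{enumerate}[label=\upshape B\arabic*.,leftmargin=*]
\item $\sum_{a_s}Q(a\vert u)$ does not depend on $u_s$;\hfill[no signalling]
\item $\sum_{a_s}g(a_s)Q(a\vert u)\geq0$ for all $u_s$ and all $g\in\D_{s\rfloor u_s}$.\hfill[local models]
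\end{enumerate}
The box is \emph{wired} by feeding each device the outputs of its parents:
\begin{equation*}
p_Q(x)\coloneqq Q\big(x\,\big\vert\,(x_{P(s)})_{s\in G}\big).
\end{equation*}

\begin{proposition}\label{prop:boxes}
$\M(\D^\ns(\net))=\{p_Q:Q\text{ is a box for }\net\}$. Moreover, $\D^\ns$ satisfies \textup{G5}.
\end{proposition}

\noindent
If the local credal sets are polytopes, lower previsions in $\D^\ns(\net)$ are thus given by a linear programme in $\prod_s\lvert\X_{\fam(s)}\rvert$ variables. Allowing only mixtures of boxes of the product form $\prod_s\theta_s(a_s\vert u_s)$ gives the strong extension.

The third proposition is the central one. Requirements G1--G5 mention neither polynomials nor boxes, and yet they force every step of our construction.

\begin{proposition}\label{prop:necessary}
If a rule $\D$ satisfies \textup{G1--G4}, then $f+\epsilon\in\D(\net)$ for every net $\net$, every $f\in\D^\sep(\net)$ and every $\epsilon>0$. If it also satisfies \textup{G5}, the same holds for every $f\in\D^\ns(\net)$.
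\end{proposition}

\noindent
The proof gives each node $s$ an extra parent, a switch that selects either the given local models or the uniform one. The family of $s$ d-separates this switch from all other nodes. A desirable bet that is contingent on a value of the family, and on the switch being off, therefore stays desirable if it is made contingent on the switch being on instead. In terms of polynomials, this is the multiplication in C3.

\begin{theorem}\label{theo:main}
The separating extension is the most conservative rule that satisfies \textup{G1--G4}, in the following sense. It satisfies these requirements, and for every rule $\D$ that satisfies them and every credal net $\net$,
\begin{equation*}
\lowE_{\D^\sep(\net)}(f)\leq\lowE_{\D(\net)}(f)\quad\text{for all gambles $f$ on }\X_G.
\end{equation*}
If the local models of $\net$ are open, then also $\D^\sep(\net)\subseteq\D(\net)$. The same statements hold for the no-signalling extension and requirements \textup{G1--G5}.
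\end{theorem}

\noindent
The proof for $\D^\sep$ adds only uniform local models to those of $\net$. That part of the theorem therefore also applies to rules that are defined only for strictly positive local credal sets.

\section{Some consequences}\label{sec:consequences}

\subsection{Comparison with the known joints.}
The next result shows that G5 does not follow from G1--G4, and that all five requirements together do not imply strong independence.

\begin{proposition}\label{prop:compare}
For every net, $\D^\irr(\net)\subseteq\D^\sep(\net)\subseteq\D^\ns(\net)$, with equalities if there are no arcs, and
\begin{equation*}
\M(\D^\irr(\net))\supseteq\M(\D^\sep(\net))\supseteq\M(\D^\ns(\net))\supseteq\M^\str(\net).
\end{equation*}
Each of these three inclusions is strict for some net with at most three nodes.
\end{proposition}

\subsection{Transferring identities from Bayesian nets.}
De Bock and de Cooman~\cite{source} observe that coherence results carry over from precise nets to credal ones. For the no-signalling extension, identities between conditional expectations carry over too. Each $\theta\in\Theta$ defines a Bayesian net on the graph of $\net\rfloor x_W$, which describes the intervention $\mathrm{do}(x_W)$.

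\begin{proposition}\label{prop:transfer}
Let $\net_1=\net\rfloor x_{W_1}$ and $\net_2=\net\rfloor y_{W_2}$, where $W_1$ and $W_2$ may be empty. Let $f_i$ be a gamble and $A_i$ a non-empty event for $\net_i$, and let $p_i^\theta$ be the joint mass function that $\theta$ defines for $\net_i$. If $p_1^\theta(f_1\vert A_1)=p_2^\theta(f_2\vert A_2)$ for all strictly positive $\theta\in\Theta$, then
\begin{equation*}
\ind{A_1}f_1\in\D^\ns(\net_1)\ \Leftrightarrow\ \ind{A_2}f_2\in\D^\ns(\net_2).
\end{equation*}
\end{proposition}

\noindent
The three rules of the do-calculus~\cite{pearl} are identities of this kind. They therefore hold as equalities between conditional sets of desirable gambles, with no positivity assumption on the local models.

\subsection{The computational cost of d-separation.}
Under epistemic irrelevance, updating one variable in a tree takes polynomial time~\cite{decooman2010}. Under strong independence it is NP-hard~\cite{maua}. Using the same shape of tree as Ref.~\cite{maua}, we show that d-separation alone already causes this hardness.

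\begin{proposition}\label{prop:hard}
Let $\D$ be any rule that satisfies \textup{G1--G3} and $\M(\D(\net))\supseteq\M^\str(\net)$, and fix $\epsilon<\frac12$. For trees with open local models, it is NP-hard to approximate $\max_{p\in\M(\D(\net))}p(x_r\vert y)$ to within $\epsilon$, where $x_r$ is a value of the root and $y$ is an observation of the leaves.
\end{proposition}

\section{Conclusions}

Full d-separation can be had with epistemic assessments only. It does not follow from symmetric local assessments. Once it is imposed, however, consistency under the observation of roots singles out a most conservative joint. Consistency under relays leads to a second one, which is described by no-signalling boxes. Neither is the strong extension. The cost is the loss of efficient general updating in trees.

Two questions remain. For local models that are not open, we have proved minimality of the lower previsions, and have not decided which boundary gambles every rule must contain. We have also not described the smallest joint that satisfies G1--G3 for one net in isolation, without G4.

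\appendix
\section{Proofs of the results}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:cozman}]
All variables take values in $\{0,1\}$. The local model is uniform for $X_3$, for $X_2$ given $X_1=0$, and for $X_4$ given $X_2=0$ and either value of $X_3$. Every other local credal set is given by the interval $[\frac14,\frac34]$. Let $\K$ be the independent natural extension and let $A\coloneqq\{X_4=0,\ X_5=X_3\}$. We show that
\begin{equation*}
\max_{q\in\K}q(A\vert X_1=0,X_2=1)\leq\tfrac38<\tfrac9{16}\leq\max_{q\in\K}q(A\vert X_1=1,X_2=1).
\end{equation*}

\emph{The upper bound.} Take $q\in\K$, let $\alpha\coloneqq q(X_1=0)$, and write $*$ for a coordinate that is summed out. By the local models and the irrelevance of non-descendants,
\begin{equation*}
q(0,1,v,0,*)\leq\tfrac34\cdot\tfrac\alpha4=\tfrac34\,q(0,0,*,0,*)\quad\text{for }v\in\{0,1\}.
\end{equation*}
The inequality between the outer terms is linear and holds throughout $\K(X_{\{1,2,3\}}\vert X_4=0)$. It therefore holds throughout $\K(X_{\{1,2,3\}}\vert X_4=0,X_5=v)$, which is the same set. Hence $q(0,1,v,0,v)\leq\frac34q(0,0,*,0,v)$. Summing over $v$ gives $q(X_1=0,X_2=1,A)\leq3\alpha/16$, while $q(X_1=0,X_2=1)=\alpha/2$.

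\emph{The lower bound.} Define $p$ as follows. The variables $X_1,X_2,X_3$ are independent and uniform. Given these, $X_4=0$ has probability $\frac34$ if $X_1=X_2=1$, and $\frac12$ otherwise. Given the first four variables, $X_5=X_3$ has probability $\frac34$ if $X_2=1$ and $X_4=0$, and $\frac12$ otherwise. Then $p(A\vert X_1=1,X_2=1)=\frac9{16}$, so it remains to show that $p\in\K$.

The strong extension $\K_0$ satisfies the conditions that define $\K$. A conditional of a mixture is a mixture of conditionals. So the convex hull of $\K_0\cup\{p\}$ satisfies these conditions too, and is then contained in $\K$, provided that for all $s$ and $x$,
\begin{equation*}
p(X_s\vert x_{P(s)\cup N(s)})\in\K_0(X_s\vert x_{P(s)})
\quad\text{and}\quad
p(X_{N(s)}\vert x_{\fam(s)})\in\K_0(X_{N(s)}\vert x_{P(s)}).
\end{equation*}
The first condition is clear from the definition of $p$. For $s\leq3$, the second involves only $X_1,X_2,X_3$, on which $p$ agrees with an element of $\K_0$. For $s=4$ we have $N(4)=\{1\}$ and $p(X_1=1\vert x_2,x_3,x_4)\in\{\frac12,\frac35,\frac13\}$. Compatible Bayesian nets in which $X_2$ is uniform given $X_1$ attain all values in $[\frac14,\frac34]$, so the condition holds.

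For $s=5$, fix $x_4$ and $x_5$. Then $p(x_1,x_2,x_3\vert x_4,x_5)$ is proportional to $h(x_1,x_2)k(x_2,x_3)$. Here $k\coloneqq p(x_5\vert x_2,x_3,x_4)$, and $h=1$ except that $h(1,1)=\lambda\in\{\frac32,\frac12\}$. This is the conditional given $x_4$ in a Bayesian net $q$ with
\begin{equation*}
q(X_1=1)=\tfrac{1+\lambda}{3+\lambda}\in\{\tfrac59,\tfrac37\},\quad
q(X_2=1\vert X_1=1)=\tfrac{\lambda}{1+\lambda}\in\{\tfrac35,\tfrac13\},\quad
q(x_4\vert x_2,x_3)=k,
\end{equation*}
and with uniform mass functions elsewhere. This net is compatible, because $k\in[\frac14,\frac34]$, and $k=\frac12$ when $x_2=0$.
\end{proof}

The next three lemmas and Proposition~\ref{prop:sound} are proved for the separating extension. The same proofs apply to the no-signalling extension when all conditions involving the spaces $\V_S(z)$ are ignored.

\begin{lemma}\label{lem:multiply}
Let $R$ and $S$ be disjoint, let $B\supseteq\fam(R)$ and let $z\in\X_B$. If $F\in\cone_S\cap\V_S(z)$, then $\theta_R[z]F\in\cone_{S\cup R}\cap\V_{S\cup R}(z)$.
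\end{lemma}

\begin{proof}
By induction we may assume that $R=\{r\}$. Since $\V_S(z)\subseteq\V_S(z_{\fam(r)})$, the product is a generator of type C3. It lies in $\V_{S\cup R}(z)$ because $\theta_r[z]\theta_T[x]=\theta_{T\cup\{r\}}[x]$ whenever $T\subseteq S$ and $x_B=z$.
\end{proof}

We identify the parameters of $\net\rfloor x_W$ with those $\theta_s(\cdot\vert u)$ for which $s\notin W$ and $u$ agrees with $x_W$.

\begin{lemma}\label{lem:substitute}
Let $\net'=\net\rfloor x_W$. Then $\cone_S(\net')\subseteq\cone_S(\net)$ for $S\subseteq G\setminus W$. Conversely, for any $S\subseteq G$ and $F\in\cone_S(\net)$, the parameters that do not belong to $\net'$ can be fixed at strictly positive values so that $F$ becomes an element of $\cone_{S\setminus W}(\net')$.
\end{lemma}

\begin{proof}
Primes refer to $\net'$. We have $\theta'_T[y]=\theta_T[y,x_W]$, and so $\V'_S(z)\subseteq\V_S(z,x_W)$. The first claim follows by induction on $S$.

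For the second, unfold the recursion that produces $F$. It uses finitely many local forms. By Lemma~\ref{lem:positive}, some strictly positive $\theta^\circ\in\Theta$ makes all of them positive. Write $H^\circ$ for the result of fixing, in a polynomial $H$, the parameters outside $\net'$ at their values in $\theta^\circ$. Each $\theta_T[y]^\circ$ is a multiple of $\theta'_{T'}[y_{G\setminus W}]$ for some $T'\subseteq T\setminus W$. So for $z\in\X_B$ the substitution maps $\V_U(z)$ into $\V'_{U\setminus W}(z_{B\setminus W})$.

We show by induction on $U$ that every generator of $\cone_U$ used in the unfolding is mapped into $\cone_{U\setminus W}(\net')$. The constant $1$ is unchanged. A local form becomes a positive constant or a local form of $\net'$. For a product $\theta_s[z]H$, we have just seen and assumed that
\begin{equation*}
H^\circ\in\cone_{U\setminus(W\cup\{s\})}(\net')\cap\V'_{U\setminus(W\cup\{s\})}(z_{\fam(s)\setminus W}).
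\end{equation*}
Either $\theta_s[z]$ becomes a positive constant, or it is an entry of $\net'$ and C3 applies in $\net'$.
\end{proof}

\begin{lemma}\label{lem:cancel}
Let $F$ be a polynomial in the parameters of $\net'=\net\rfloor x_W$. Let $R\subseteq W$ and $B\supseteq\fam(R)$, and let $Z\subseteq\X_B$ be non-empty, with $F\in\V_{G\setminus W}(z)$ for all $z\in Z$. Then
\begin{equation*}
F\sum_{z\in Z}\theta_R[z]\in\cone^\sep(\net)\ \Leftrightarrow\ F\in\cone^\sep(\net').
\end{equation*}
\end{lemma}

\begin{proof}
The substitution in Lemma~\ref{lem:substitute} leaves $F$ unchanged and turns the sum into a positive constant. This proves the direct implication. Conversely, $F\in\cone^\sep(\net')\subseteq\cone_{G\setminus W}(\net)$, and Lemma~\ref{lem:multiply} applies to each term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
\emph{G3.} The set $\D^\sep(\net)$ is closed under positive combinations. By Lemma~\ref{lem:multiply} with $F=1$, it contains each $\ind{x}$, and hence each $f>0$. By Lemma~\ref{lem:substitute} with $W=G$, each of its elements has positive expectation in some Bayesian net. So it contains no $f\leq0$.

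\emph{G1.} Let $R$ be the set of strict ancestors of $s$, and let $Z\coloneqq\{z\in\X_R:z_{P(s)}=u\}$. For any gamble $g$ on $\X_s$, the polynomial of $\ind{u}g$ is $\theta_s(g\vert u)\sum_{z\in Z}\theta_R[z]$. Apply Lemma~\ref{lem:cancel} with $B=R$, $W=G\setminus\{s\}$ and any $x_W$ that extends $u$. The cone of the one-node net $\net\rfloor x_W$ consists exactly of its local forms. So $\ind{u}g\in\D^\sep(\net)$ if and only if $g\in\D_{s\rfloor u}$.

\emph{G4.} For a gamble $f$ on $\X_{G\setminus\{r\}}$, the polynomial of $\ind{x_r}f$ is $\theta_r[x_r]$ times the polynomial of $f$ in $\net\rfloor x_r$. Apply Lemma~\ref{lem:cancel} with $W=R=B=\{r\}$ and $Z=\{x_r\}$.

\emph{G2.} Suppose that $C$ d-separates $I$ from $O$, and let $A$ consist of $I\cup O\cup C$ and its ancestors. Remove $C$ from the moral graph on $A$, and let $U$ be the union of the components that meet $O$. Put
\begin{equation*}
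B\coloneqq A\setminus U,\qquad S\coloneqq\{s\in A:\fam(s)\cap U\neq\emptyset\},\qquad R\coloneqq A\setminus S.
\end{equation*}
Then $O\subseteq U\subseteq S$, $I\cup C\subseteq B$ and $\fam(R)\subseteq B$. Since families are complete in the moral graph, also $\fam(S)\subseteq U\cup C$. Fix $x_{C\cup I}$ and a gamble $f$ on $\X_O$. For $J=\emptyset$ and for $J=I$, the polynomial of $\ind{x_{C\cup J}}f$ is
\begin{equation*}
F\sum_{\substack{z\in\X_B\\ z_{C\cup J}=x_{C\cup J}}}\theta_R[z],
\qquad\text{where }F\coloneqq\sum_{y\in\X_U}f(y_O)\theta_S[y,x_C].
\end{equation*}
Let $W\coloneqq G\setminus S$ and choose $w\in\X_W$ that agrees with $x_C$. As $\fam(S)\cap W\subseteq C$, the polynomial $F$ involves only parameters of $\net\rfloor w$. It lies in $\V_S(z)$ for each $z$ in the sum. By Lemma~\ref{lem:cancel}, for either choice of $J$, the gamble is desirable if and only if $F\in\cone^\sep(\net\rfloor w)$.

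\emph{Openness.} Assume that the local models are open. We show by induction on $S$ that every element of $\cone_S$ stays in $\cone_S$ when some positive constant is subtracted. It suffices to check generators, and C1 and C2 are clear. For C3, choose $\epsilon,\delta>0$ such that $F-\epsilon\in\cone_{S\setminus\{s\}}$ and $\theta_s[z]-\delta$ is a local form. Constants lie in $\V_{S\setminus\{s\}}(z)$, so
\begin{equation*}
\theta_s[z]F-\epsilon\delta=\theta_s[z](F-\epsilon)+\epsilon(\theta_s[z]-\delta)\in\cone_S.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boxes}]
Let $\V$ be the span of all monomials. It is the tensor product, over $s\in G$, of the spans of the entries of $\theta_s$. The linear relations among these entries are generated by $\sum_v\theta_s(v\vert u)=\sum_v\theta_s(v\vert u')$. Therefore
\begin{equation}\label{eq:functional}
Q(a\vert u)=L\Big(\prod_{s\in G}\theta_s(a_s\vert u_s)\Big)
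\end{equation}
is a bijection between the linear functionals $L$ on $\V$ and the real arrays $Q$ that satisfy B1. After multiplication by factors $\sum_v\theta_t(v\vert u_t)=1$, every generator of $\cone^\ns(\net)$ becomes a sum of generators that involve all nodes. Hence $Q$ is a box if and only if $L(1)=1$ and $L\geq0$ on $\cone^\ns(\net)$. In that case $p_Q(f)=L(\widehat{f})$, so $p_Q\in\M(\D^\ns(\net))$.

Conversely, let $p\in\M(\D^\ns(\net))$. The functional $\widehat{f}\mapsto p(f)$ is defined on a subspace that contains the constants, and is non-negative on the part of $\cone^\ns(\net)$ in that subspace. For a monomial $m$, the polynomial $1-m$ is a possibly empty sum of monomials. So every element of $\V$ enters $\cone^\ns(\net)$ when a large constant is added. The extension theorem of M.~Riesz states that if a vector space is the sum of a subspace and a convex cone, then every linear functional on the subspace that is non-negative on their intersection has an extension that is non-negative on the cone. This gives an $L$, and thus a box with $p_Q=p$.

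For G5, insert a relay $c$ and let $Q'$ be a box for the new net. By B2 at $c$, it vanishes unless $a_c=u_c$. By B1 at $c$, it then has the form $\ind{\{a_c=u_c\}}Q$, where $Q$ is a box for $\net$. Conversely, every array of this form is a box. The marginal of $p_{Q'}$ on $\X_G$ is $p_Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Let $\D$ satisfy G1--G4. Number the nodes of $\net$ as $1,\dots,n$, with parents before children. Build a net $\net^*$ by giving each $s\in G$ a new parent $s^*$, its \emph{switch}. This is a root with values off and on, a uniform local model, and no other child. Given $u\in\X_{P(s)}$, the local model of $s$ is $\D_{s\rfloor u}$ if $s^*$ is on and uniform if $s^*$ is off. The notations $P(s)$ and $\fam(s)$ continue to refer to $\net$.

An outcome of $\net^*$ is a pair $(T,x)$, where $T\subseteq G$ is the set of nodes that are switched on and $x\in\X_G$. The gambles
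\begin{equation*}
e_{T,x}\coloneqq2^n\lvert\X_{G\setminus T}\rvert\,\ind{(T,x)}
\end{equation*}
form a basis of the gambles for $\net^*$. Let $\D^*\coloneqq\D(\net^*)$. Write $h\succeq0$ if $p(h)\geq0$ for all $p\in\M(\D^*)$, and $h\approx h'$ if $p(h)=p(h')$ for all such $p$. Let $x^{s,v}$ be $x$ with its coordinate $s$ replaced by $v$.

\emph{Step 1: at most one switch on.} Order the nodes of $\net^*$ by listing the switches first and then $1,\dots,n$. By G1 and G2, a locally desirable gamble at any node, multiplied by the indicator of a matching value of all earlier nodes, lies in $\D^*$. So under each $p\in\M(\D^*)$, the conditional mass function of a node given such a value of positive probability lies in its local credal set. By the chain rule, each $T$ has probability $2^{-n}$, $p(e_{\emptyset,x})=1$, and
\begin{equation*}
p(e_{\{s\},x})=p(x_s\vert T=\{s\},x_1,\dots,x_{s-1}).
\end{equation*}
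Hence, for all $s$, $x$ and $g\in\D_{s\rfloor x_{P(s)}}$,
\begin{equation}\label{eq:base}
e_{\emptyset,x}\approx1,\qquad
\sum_ve_{\{s\},x^{s,v}}\approx1,\qquad
\sum_vg(v)e_{\{s\},x^{s,v}}\succeq0.
\end{equation}

\emph{Step 2: turning a switch on.} For $s\notin T$, put $\tau_se_{T,x}\coloneqq e_{T\cup\{s\},x}$, and extend $\tau_s$ linearly. For $z\in\X_{\fam(s)}$, let $\mathcal{H}_{s,z}$ be the span of the $e_{T,x}$ with $s\notin T$ and $x_{\fam(s)}=z$. We claim that
\begin{equation}\label{eq:switch}
h\in\mathcal{H}_{s,z}\text{ and }h\succeq0\ \Rightarrow\ \tau_sh\succeq0.
\end{equation}
Let $O$ consist of the nodes of $\net^*$ outside $\{s^*\}\cup\fam(s)$. There is a gamble $k$ on $\X_O$ such that
\begin{equation*}
h=\ind{\{s^*\text{ off}\}}\ind{z}k
\quad\text{and}\quad
\tau_sh=\lvert\X_s\rvert^{-1}\ind{\{s^*\text{ on}\}}\ind{z}k.
\end{equation*}
By the first relation in Eq.~\eqref{eq:base}, $\ind{\{s^*\text{ off}\}}\ind{z}$ has positive lower prevision. So Eq.~\eqref{eq:boundary} gives $\ind{\{s^*\text{ off}\}}\ind{z}(k+\epsilon)\in\D^*$ for all $\epsilon>0$. A path from $s^*$ to $O$ starts with $s^*\to s$. It continues either to a child of $s$, and is blocked at $s$, or to a node of $P(s)$, and is blocked there. Thus $\fam(s)$ d-separates $s^*$ from $O$, and G2 gives $\ind{\{s^*\text{ on}\}}\ind{z}(k+\epsilon)\in\D^*$. Letting $\epsilon\to0$ proves Eq.~\eqref{eq:switch}.

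Applying it to a difference and its negative shows that $\tau_s$ preserves $\approx$ on $\mathcal{H}_{s,z}$. It follows that
\begin{equation}\label{eq:sumout}
\sum_ve_{T\cup\{s\},x^{s,v}}\approx e_{T,x}\quad\text{whenever }s\notin\fam(T).
\end{equation}
Indeed, this holds for $T=\emptyset$ by Eq.~\eqref{eq:base}. We can then apply $\tau_t$ for each $t\in T$ in turn, because all the tuples $x^{s,v}$ agree with $x$ on $\fam(t)$.

\emph{Step 3: polynomial identities are respected.} Let $\Phi$ be the linear map with $\Phi e_{T,x}\coloneqq\theta_T[x]$. We claim that $\Phi h=0$ implies $h\approx0$. We prove this by induction on $s$, for those $h$ that involve only sets $T\subseteq\{1,\dots,s\}$. For $s=0$ it follows from $e_{\emptyset,x}\approx1$. For $s\geq1$, write
\begin{equation*}
h=h_0+\sum_{u\in\X_{P(s)}}\sum_{v\in\X_s}\tau_sh_{u,v},\qquad h_{u,v}\in\mathcal{H}_{s,(u,v)},
\end{equation*}
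where $h_0$ and the $h_{u,v}$ involve only sets $T\subseteq\{1,\dots,s-1\}$. For such $T$ we have $s\notin\fam(T)$. Now
\begin{equation*}
0=\Phi h_0+\sum_{u,v}\theta_s(v\vert u)\,\Phi h_{u,v},
\end{equation*}
and neither $\Phi h_0$ nor any $\Phi h_{u,v}$ depends on $\theta_s$. Varying one mass function $\theta_s(\cdot\vert u)$ at a time shows that $\Phi h_{u,v}$ does not depend on $v$. Fixing $v_0\in\X_s$, we then also get $\Phi(h_0+\sum_uh_{u,v_0})=0$.

Obtain $h'_{u,v}\in\mathcal{H}_{s,(u,v)}$ from $h_{u,v_0}$ by replacing each $e_{T,x}$ with $e_{T,x^{s,v}}$. Since $s\notin\fam(T)$, we have $\Phi h'_{u,v}=\Phi h_{u,v_0}=\Phi h_{u,v}$. The induction hypothesis gives $h_{u,v}\approx h'_{u,v}$. Using Step 2, Eq.~\eqref{eq:sumout} and the induction hypothesis once more, in this order, we find that
\begin{equation*}
h\approx h_0+\sum_{u,v}\tau_sh'_{u,v}\approx h_0+\sum_uh_{u,v_0}\approx0.
\end{equation*}

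\emph{Step 4: the cones are respected.} We show by induction on $S$ that $\Phi h\in\cone_S$ implies $h\succeq0$. By Step 3 and linearity, it suffices to find one preimage $h\succeq0$ for each generator. For C1 and C2 these are given by Eq.~\eqref{eq:base}. Consider a generator $\theta_s[z]F$ of type C3. Since $F\in\V_{S\setminus\{s\}}(z)$, we can write $F=\Phi h$ with $h\in\mathcal{H}_{s,z}$. Since $F\in\cone_{S\setminus\{s\}}$, the induction hypothesis gives $h\succeq0$. Then $\tau_sh\succeq0$ by Eq.~\eqref{eq:switch}, and $\Phi\tau_sh=\theta_s[z]F$.

\emph{Step 5: all switches on.} Let $f\in\D^\sep(\net)$. The gamble $2^n\ind{\{T=G\}}f=\sum_xf(x)e_{G,x}$ is mapped to $\widehat{f}$ by $\Phi$, so $\ind{\{T=G\}}f\succeq0$. The event $T=G$ has probability $2^{-n}$. By Eq.~\eqref{eq:boundary}, $\ind{\{T=G\}}(f+\epsilon)\in\D^*$. Fixing all switches on turns $\net^*$ into $\net$, so $n$ applications of G4 give $f+\epsilon\in\D(\net)$. This proves the first statement.

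\emph{Step 6: relays.} Suppose that $\D$ also satisfies G5, and let $f\in\D^\ns(\net)$. Insert a relay in every arc of $\net$, and call the result $\net'$, with node set $G'$. Identify the parameters of $\net$ with those of the original nodes in $\net'$. Let $F$ and $F'$ be the polynomials of $f$ in $\net$ and $\net'$. In the rest of the proof, cones, families and the notation $\theta_T[y]$ refer to $\net'$.

The families of the original nodes are now pairwise disjoint. So a generator $\theta_s(g\vert u)m$ of $\cone^\ns(\net)$ has $m=\theta_R[z]$ for some $z\in\X_{\fam(R)}$, and $\theta_s(g\vert u)\in\cone_{\{s\}}\cap\V_{\{s\}}(z)$. By Lemma~\ref{lem:multiply}, $F\in\cone_{G'}$.

Let $\mathcal{Z}$ be the linear space of those $H$ for which $\epsilon\pm H\in\cone_{G'}$ for all $\epsilon>0$. For a relay $c$ and $y\in\X_{G'}$, let $d_c(y)$ be $1$ if $y_c$ equals the value of the parent of $c$, and $0$ otherwise. We claim that
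\begin{equation}\label{eq:relay}
(\theta_c[y]-d_c(y))\,\theta_T[y]\in\mathcal{Z}\quad\text{whenever }c\notin T.
\end{equation}
The polynomials $\epsilon\pm(\theta_c[y]-d_c(y))$ are local forms and lie in $\V_{\{c\}}(y)$. By Lemma~\ref{lem:multiply}, their products with $\theta_T[y]$ lie in $\cone_{G'}$. If $T=\{t_1,\dots,t_j\}$, the same lemma shows that
\begin{equation*}
1-\theta_T[y]=\sum_{i=1}^j(1-\theta_{t_i}[y])\,\theta_{\{t_1,\dots,t_{i-1}\}}[y]\in\cone_{G'}\cup\{0\}.
\end{equation*}
Adding $\epsilon$ times this polynomial to those products proves Eq.~\eqref{eq:relay}.

In $F'=\sum_yf(y_G)\theta_{G'}[y]$, replace the factors $\theta_c[y]$ by $d_c(y)$, one relay at a time. The result is $F$, so $F'-F\in\mathcal{Z}$ by Eq.~\eqref{eq:relay}. Hence $f+\epsilon\in\D^\sep(\net')$ for all $\epsilon>0$. The first statement and G5 now give $\lowE_{\D(\net)}(f)=\lowE_{\D(\net')}(f)\geq0$, and Eq.~\eqref{eq:boundary} completes the proof.
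\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The two rules satisfy their requirements by Propositions~\ref{prop:sound} and~\ref{prop:boxes}. If $\D$ satisfies G1--G4, Proposition~\ref{prop:necessary} gives $\M(\D(\net))\subseteq\M(\D^\sep(\net))$, and hence the inequality between lower previsions. If the local models are open and $f\in\D^\sep(\net)$, then $f-\epsilon\in\D^\sep(\net)$ for some $\epsilon>0$ by Proposition~\ref{prop:sound}. So $f\in\D(\net)$ by Proposition~\ref{prop:necessary}. The argument for $\D^\ns$ is the same.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
The set $R=P(s)\cup N(s)$ contains the parents of all its nodes. A generator of $\D^\irr(\net)$ therefore has the polynomial $\theta_R[x_R]\theta_s(g\vert x_{P(s)})$, which lies in $\cone^\sep(\net)$ by Lemma~\ref{lem:multiply}. We already know that $\cone^\sep(\net)\subseteq\cone^\ns(\net)$, and every element of $\cone^\ns(\net)$ is non-negative at every compatible $\theta$. This proves the inclusions. If there are no arcs, $\theta_s(g)\theta_T[x]$ is the polynomial of $\ind{x_T}g\in\D^\irr(\net)$, so the three joints coincide.

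\emph{The first inclusion.} Take a binary chain $1\to2\to3$ with $X_1$ uniform and all other local credal sets given by $[\frac14,\frac34]$. Let $A\coloneqq\{X_2=0,\ X_3=X_1\}$. Letting $X_2=0$ and then $X_3=X_1$ each have conditional probability $\frac34$ gives an element of $\M(\D^\irr(\net))$ with $p(A)=\frac9{16}$. On the other hand, for $\alpha>\frac12$ and $\beta>\frac34$,
\begin{equation*}
\alpha\beta-\widehat{\ind{A}}=\sum_v\Big[\big(\alpha-\theta_1(v)\big)\theta_2(0\vert v)\theta_3(v\vert0)+\alpha\big(\beta-\theta_2(0\vert v)\big)\theta_3(v\vert0)\Big].
\end{equation*}
Each term lies in $\cone^\sep(\net)$ by Lemma~\ref{lem:multiply} with $z=(v,0,v)$. So $p(A)\leq\frac38$ on $\M(\D^\sep(\net))$.

\emph{The second inclusion.} Take the same chain with $\X_2=\{0,1,2\}$. Let $X_1$ be uniform, and let the credal sets of $X_3$ contain all mass functions. Let both credal sets of $X_2$ be the triangle with vertices $q=(\frac14,\frac34,0)$, $q^+=(\frac12,0,\frac12)$ and $q^-=(0,0,1)$. Put $d\coloneqq(\frac18,-\frac18,0)$ and
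\begin{equation*}
Q(a\vert u)\coloneqq\tfrac14q(a_2)+\tfrac12\ind{\{u_3=0\}}(-1)^{a_3+u_2}d(a_2).
\end{equation*}
This array satisfies B1, so Eq.~\eqref{eq:functional} defines a functional $L$. Under the mass function $p_Q$, the variable $X_1$ is uniform and $X_2$ has mass function $q$ independently of it. The conditional $\rho(x_3\vert x_1,x_2)$ of $X_3$ is concentrated on $x_1$ if $x_2=0$, and can be taken uniform otherwise.

We check that $L\geq0$ on $\cone_G$. This is clear for C1 and C2. For C3 with $s=2$ and $z=(x_1,x_2)$, the functional $F\mapsto L(\theta_2[z]F)$ on $\V_{\{1,3\}}(z)$ is $q(x_2)$ times evaluation at a compatible $\theta$ with $\theta_1$ uniform and $\theta_3(\cdot\vert x_2)=\rho(\cdot\vert x_1,x_2)$. For $s=3$ and $z=(x_2,x_3)$, the corresponding functional on $\V_{\{1,2\}}(z)$ is $\frac12$ times evaluation at a compatible $\theta$ with $\theta_1$ uniform. Here we take $\theta_2(\cdot\vert v)=q$ if $x_2\neq0$. If $x_2=0$, we take $q^+$ for $v=x_3$ and $q^-$ for $v\neq x_3$. These checks cover all generators of $\cone_{\{2,3\}}$, so the case $s=1$ follows from $L(\theta_1[z]F)=\frac12L(F)$. Hence $p_Q\in\M(\D^\sep(\net))$.

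Suppose that $p_Q=p_{Q'}$ for a box $Q'$. By B2 at node $1$, $Q'=\frac12Q''(a_2,a_3\vert u_2,u_3)$. By B1 at node $3$ and the wiring, $\sum_{a_3}Q''(\cdot,a_3\vert u_2,u_3)=q$. As $q$ is a vertex, B2 at node $2$ forces each summand to be a multiple of $q$. By B1 at node $2$, the multiple does not depend on $u_2$. So $X_3$ is independent of $X_1$ given $X_2=0$, a contradiction.

\emph{The third inclusion.} Take two unconnected binary nodes with credal sets given by $[\frac14,\frac34]$. The mass function $(\frac18,\frac38,\frac38,\frac18)$ lies in $\M(\D^\irr(\net))=\M(\D^\ns(\net))$ and gives $X_1\neq X_2$ probability $\frac34$. On $\M^\str(\net)$ this probability is at most $\frac58$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Let $F_i$ and $H_i$ be the polynomials of $\ind{A_i}f_i$ and $\ind{A_i}$ in $\net_i$. By Lemma~\ref{lem:substitute}, $\ind{A_i}f_i\in\D^\ns(\net_i)$ if and only if $F_i\in\cone^\ns(\net)$. By symmetry it suffices to assume this for $i=1$ and prove it for $i=2$. Note that then $F_1\neq0$.

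The polynomial functions on $\Theta$ form a polynomial ring in the free coordinates, and so have unique factorisation. By assumption, $F_1/H_1=F_2/H_2$. Write this fraction in lowest terms as $F/H$, so that $F_i=FK_i$ and $H_i=HK_i$ for polynomials $K_i$. Let $S$ be the set of nodes on whose parameters $F$ or $H$ depends. Both $F_i$ and $H_i$ have degree at most one in the parameters of each node. Hence $K_i$ does not depend on those of any node in $S$.

Write $F_1$ as a positive combination of generators. By Lemma~\ref{lem:positive}, choose a strictly positive $\theta^\circ$ at which all their local forms are positive. Fixing the parameters outside $S$ at $\theta^\circ$ shows that $K_1(\theta^\circ)F$ is a positive combination of generators that involve only nodes in $S$. Fixing the parameters of $S$ at $\theta^\circ$ in $H_2$ shows that $H(\theta^\circ)K_2$ is a positive combination of monomials that involve no node in $S$. The product of these two polynomials therefore lies in $\cone^\ns(\net)$. It equals $H_1(\theta^\circ)F_2$, and $H_1(\theta^\circ)>0$.
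\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Take a 3-CNF formula with $n$ variables and $m$ clauses, each on three distinct variables. Fix an integer $\kappa\geq2$ and put
\begin{equation*}
\delta\coloneqq\frac1{8\kappa^2m},\qquad\eta\coloneqq\frac{2^{-n-1}}{\kappa(1+\kappa m)}.
\end{equation*}
The root variable $R$ takes the values $0,1,\dots,m$ with precise probabilities proportional to $1,\kappa,\dots,\kappa$. It has binary children $X_1,\dots,X_n$. If $R=j$ and variable $i$ occurs in clause $j$, then $X_i$ satisfies its literal with probability $\delta$. Otherwise $X_i$ is uniform. Each $X_i$ has a binary child $Y_i$, and the probability of $Y_i=1$ lies in $[\eta,\frac12]$ for either value of $X_i$. Let $y\coloneqq(1,\dots,1)$.

As in Step 1 above, all $p\in\M(\D(\net))$ are strictly positive and have the same marginal on $(R,X)$. The odds of $R\neq0$ against $R=0$ given $X=x$ are at most $8\kappa m\delta=1/\kappa$ if $x$ satisfies the formula. Otherwise they are at least $8\kappa(1-\delta)^3\geq\kappa$.

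If a gamble $g$ on $R$ has $p(g\vert x)>0$, then $\ind{x}g\in\D(\net)$ by Eq.~\eqref{eq:boundary}. As $X$ d-separates $Y$ from $R$, also $\ind{(x,y)}g\in\D(\net)$, and so $p(g\vert x,y)\geq0$. This forces $p(R\vert x,y)=p(R\vert x)$. For an unsatisfiable formula, every $p$ therefore has $p(R=0\vert y)\leq1/(\kappa+1)$.

If $x^*$ satisfies the formula, take the compatible Bayesian net in which $Y_i=1$ has probability $\frac12$ when $X_i=x_i^*$ and probability $\eta$ otherwise. Then
\begin{equation*}
p(X\neq x^*,y)\leq\eta\,2^{1-n}=\frac{2^{-2n}}{\kappa(1+\kappa m)}\leq\frac{p(x^*,y)}{\kappa},
\end{equation*}
so $p(R=0\vert y)\geq(\kappa/(\kappa+1))^2$. For a sufficiently large constant $\kappa$, the two bounds differ by more than $2\epsilon$.
\end{proof}

\end{document}
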